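\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\wh{\widehat}
\def\wt{\widetilde}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Learning Hidden Markov Models with Arbitrary Transitions\\ from Smoothed Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a hidden Markov model (HMM) from samples is at least as hard as learning parity with noise. Spectral algorithms avoid the hard instances through singular value conditions. We prove that a small random perturbation of the observation probabilities, drawn independently for each position, can replace these conditions. The running time is a fixed polynomial in all parameters, even when there are only two observation symbols and many states. The transition matrices are chosen by an adversary and are not perturbed. They may be singular, dense or non-mixing, provided that the states which occur are not too rare. The same algorithm learns a time-invariant HMM with entirely worst-case parameters, if each step also reports two bits whose biases are slightly random functions of the state. The proof rests on an observable representation that needs no rank condition, and on an identity that squares the estimation error as sequences get longer.
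\end{abstract}

\section{Introduction}

A hidden Markov model explains a sequence of observations by an unobserved Markov chain. In the worst case its output distribution appears hard to learn: models with four states and time-varying parameters can encode parity with noise \citep{MR06}. \citet{HKZ12} argued that the hard instances are unlike the models met in practice. They gave a polynomial-time spectral algorithm for HMMs whose observation and transition matrices have full column rank. That condition excludes much more than the hard instances. For example, it fails whenever there are more states than symbols.

Smoothed analysis \citep{ST04} asks directly whether hard instances are isolated. An adversary picks the model, and a little noise is then added to its parameters. We add noise only to the observation probabilities. The transition matrices carry the structure of the model, such as its zero pattern, its deterministic steps and its long memory, and we leave them as the adversary chose them.

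We show that this suffices. Consider an HMM with $m$ states, $n\geq 2$ symbols and length $t$, in which each state has probability either zero or at least $\rho$ at each time. Perturb the observation probabilities by random amounts of size $\sigma$, independently for each position and state. We learn the joint distribution to $L_1$ error $\epsilon$, with probability $1-\eta$, in time
\[
\left(\frac{mnt}{\sigma\rho\epsilon\eta}\right)^{O(1)} .
\]
The exponent is an absolute constant. In particular, it does not grow with $\log m/\log n$. No singular value, separation parameter or mixing time enters the bound. The theorem also covers HMMs that are not perturbed at all, time-invariant ones included, if the training sequences carry two weak side bits per step. In that setting we also bound the error of conditional predictions uniformly over time.

The proof has two parts. The first is a new observable representation. Fix an interval of time, and record one bit just before it and one just after it. The probability that both bits equal one and that the interval shows the word $y$ is a single function $F(y)$. It is one random combination of the $m^2$ entries of the hidden operator that carries the state across the interval. We show that \emph{all} of these entries are close to linear combinations of short products of pieces of $F$. The reason is that the tangent space at a random member of a linear space of low-rank matrices nearly contains the whole space.

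This suggests learning longer intervals from shorter ones by linear regression. Each step, however, can turn an error $e$ into a small power of $e$, and there are $t$ steps. The second part removes this loss. If the operators of the proper subintervals are approximated to error $e$, then a signed sum of their products approximates the operator of the whole interval to error $2te^2$. A constant number of applications restores the accuracy at every length.

\subsection{Related Work}

The algorithms of \citet{MR06} and \citet{HKZ12} need $n\geq m$ and full rank. For $n<m$, \citet{HGKD16} recover generic HMMs from exact moments. \citet{SKLV17} treat random observation matrices of small support, when the transition matrix is sparse, well conditioned and has little mass on short cycles. They also show that for some dense transition matrices and polylogarithmic $n$, the parameters cannot be recovered from polynomially many samples. We learn the distribution and do not recover parameters.

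The closest result is that of \citet{BCPV19}, who also perturb only the observation matrix. They require observations of dimension $n\geq m^{c}$, a sparse transition matrix with a lower bound on its least singular value, and a lower bound on the state probabilities. Their exponent grows as $c$ decreases. Of these requirements we keep only the one on state probabilities. The settings are not identical: they recover parameters, and they use one perturbation at all times, whereas we use either a perturbation for each position or side bits.

\citet{KKMZ23} and \citet{LM25} avoid the hardness by letting the learner query conditional distributions, and the latter learn every HMM in that model. We use ordinary samples. The combination of worst-case transitions and random state labels was studied for deterministic automata by \citet{FKRRSS97}. \citet{Cheng26} learns deterministic automata with random transitions.

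Several tools are borrowed. Lemma~\ref{lem:tangent} is a quantitative form of a fact going back to \citet{Flanders62}: in a linear space of matrices, every member maps the kernel of a member of maximal rank into the image of that member. Its proof is an averaging argument in the spirit of \citet{Wegner81}. Lemma~\ref{lem:step} is an approximate $L_1$ version of the description of tangent spaces to tensor trains \citep{HRS12}. The signed sum in Lemma~\ref{lem:square} has the form of the two-site tangent space projector for matrix product states \citep{HLOVV16}. We also use Gaussian sketches \citep{HMT11}, barycentric spanners \citep{AK08} and minimum distance estimation \citep{Yatracos85}.

\section{Preliminaries}

\subsection{Hidden Markov Models}

The hidden state $h_u$ at time $u\in\{1,\ldots,t\}$ takes at most $m$ values and has distribution $\pi_u$. The observation $x_u$ lies in $[n]$, where $n\geq2$. The parameters may depend on time:
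\[
[T_u]_{h'h}=\Pr[h_{u+1}=h'\mid h_u=h],\qquad [O_u]_{xh}=\Pr[x_u=x\mid h_u=h].
\]
States of probability zero at time $u$ are deleted from the state set at that time.

At each time the learner also sees two \emph{probe bits} $z_u^-$ and $z_u^+$. They may simply be functions of $x_u$. Given the state sequence, the triples $(x_u,z_u^-,z_u^+)$ are independent, and the law of the $u$-th depends only on $h_u$. Let $\xi_u^\pm$ be the vector with entries $\Pr[z_u^\pm=1\mid h_u=h]$.

To avoid boundary cases we add times $0$ and $t+1$, with one state each. The learner draws their probe biases once, independently and uniformly from $[0,1]$, and simulates their probe bits.

\subsection{Assumptions}

The matrices $T_u$ and the distribution $\pi_1$ are fixed. The $O_u$ and $\xi_u^\pm$ may be random. They are drawn once, before any data are generated.

\begin{condition}[Occupancy Condition]\label{cond:rho}
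Every remaining state satisfies $\pi_u(h)\geq\rho$.
\end{condition}

\begin{condition}[Smoothness Condition]\label{cond:sigma}
For all $0\leq a<b\leq t$, each coordinate of $(\xi_a^-,\xi_{b+1}^+)$ has density at most $1/\sigma$, conditionally on the other coordinates and on $O_{a+1},\ldots,O_b$.
\end{condition}

There are two main ways to meet Condition~\ref{cond:sigma}.

\begin{example}[Smoothed observations]\label{ex:smooth}
Start from arbitrary observation matrices and multiply them by $1-\sigma$. For each $u$ and $h$, draw an independent uniform $r\in[0,1]$, add $\sigma r$ to $[O_u]_{1h}$, and add $\sigma(1-r)$ to $[O_u]_{2h}$. Let both probe bits be the indicator of $x_u=1$. The learner sees nothing except $x_1,\ldots,x_t$.
\end{example}

\begin{example}[Side bits]\label{ex:side}
Leave the HMM unchanged. Draw two vectors $\xi^-,\xi^+\in[0,1]^m$ with independent coordinates, each uniform on some interval of length $\sigma$, and use them at all times $1,\ldots,t$. For instance, every side bit may be within $\sigma$ of a fair coin.
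\end{example}

\subsection{Learning Model}

The learner knows $m,n,t,\sigma,\rho$, an accuracy $\epsilon\in(0,1)$ and a failure probability $\eta\in(0,1)$. It receives independent sequences of length $t$. It must return a probability distribution on $[n]^t$, with procedures to evaluate it, to sample from it and to compute its next-symbol probabilities. Real arithmetic, comparisons, and uniform or Gaussian draws have unit cost.

\subsection{Notation}

\paragraph{Intervals and operators.}
Write $(k,l]=\{k+1,\ldots,l\}$. The \emph{cut} $k$ lies between positions $k$ and $k+1$. For $J=(k,l]$, let $P_J$ be the law of the word $x_J$, and define matrices
\begin{align*}
[K_J(y)]_{h'h}&=\Pr[x_J=y,\ h_{l+1}=h'\mid h_k=h],\\
[A_J(y)]_{h'h}&=\Pr[x_J=y,\ h_{l+1}=h'\mid h_{k+1}=h],\\
[A'_J(y)]_{h'h}&=\Pr[x_J=y,\ h_{l}=h'\mid h_k=h].
\end{align*}
We drop $J$ when the word determines it. For adjacent words $y$ and $y'$,
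\begin{equation}\label{eq:split}
K(yy')=A(y')K(y)=K(y')A'(y).
\end{equation}
On an empty interval, $K_{(u,u]}=T_u$. By Condition~\ref{cond:rho}, the entries of $K_J(y)$ are at most $P_J(y)/\rho$. For a scalar- or matrix-valued function, $\|\cdot\|_1$ is the sum of absolute values over all words and entries. A scalar function becomes a matrix \emph{across a cut}, with rows indexed by prefixes and columns by suffixes.

\paragraph{Polynomial factors.}
Let
\[
Z=\frac{2mnt}{\sigma\rho\epsilon\eta},\qquad\theta=Z^{-C_0},
\]
where the absolute constant $C_0$ is chosen last. We write $p\lesssim q$ if $p\leq Z^Cq$ for an absolute constant $C$ that does not depend on $C_0$. Thus $p\lesssim\theta^{j+1}$ implies $p\leq\theta^j$ once $C_0$ is large. \emph{With high probability} means with failure probability at most $Z^{-11}$. Markov's inequality, and union bounds over $Z^{O(1)}$ events, cost only factors hidden by $\lesssim$.

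\paragraph{Approximate spans.}
For a finite set $\D$ of functions, we write $g\in\spn{\D}_{B,e}$ if there are coefficients $c_\phi$ with
\[
\sum_{\phi\in\D}|c_\phi|\lesssim B\qquad\text{and}\qquad\Big\|g-\sum_{\phi\in\D}c_\phi\phi\Big\|_1\lesssim e .
\]
If also $\D\subseteq\spn{\D'}_{B',e'}$, then $g\in\spn{\D'}_{BB',\,e+Be'}$. For functions on adjacent intervals, $(\phi\otimes\psi)(yw)=\phi(y)\psi(w)$. The symbol $*$ denotes the set of indicators of all words on the relevant interval. So membership in $\spn{\cL\otimes *}_{B,e}$ constrains the columns of a matrix, and membership in $\spn{*\otimes\cR}_{B,e}$ constrains its rows.

We use Auerbach's lemma in two forms. An $r$-dimensional subspace of a finite-dimensional $\ell_1$ space has a basis of unit vectors whose coordinate functionals extend to functionals of norm one. Consequently the subspace is the range of a projection of norm at most $r$.

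\section{Observable Representations without a Rank Condition}

\subsection{Definition}\label{sec:def}

Fix a nonempty interval $I=(a,b]$. The representation is built from the observable function
\[
F_I(y)=\Pr[z_a^-=1,\ x_I=y,\ z_{b+1}^+=1]=(\xi_{b+1}^+)^\top K_I(y)\diag(\pi_a)\,\xi_a^- .
\]
For $a\leq k\leq b$, define the vectors
\begin{align*}
\alpha_k(y)&=\Pr[z_a^-=1,\ x_{(a,k]}=y,\ h_k=\cdot\,],\\
\beta_k(w)&=\Pr[x_{(k,b]}=w,\ z_{b+1}^+=1\mid h_{k+1}=\cdot\,].
\end{align*}

Throughout this section, assume that we have distributions $Q_J$ on the proper subintervals $J$ of $I$ with
\begin{equation}\label{eq:Q}
\|Q_J-P_J\|_1\leq\theta^{127}.
\end{equation}
Let $s=\lceil\theta^{-90}\rceil$. For each cut $a<k<b$, draw $y_1,\ldots,y_s$ from $P_{(a,k]}$ and draw an $s\times m$ standard Gaussian matrix $\Gamma$. The \emph{left contexts} at $k$ are the signed measures
\[
\omega_{k,j}=\frac1{\sqrt s}\sum_{i=1}^s\frac{\Gamma_{ij}}{Q_{(a,k]}(y_i)}\,\delta_{y_i},\qquad j\in[m],
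\]
where any term with a zero denominator is omitted. Define \emph{right contexts} $\omega'_{k,j}$ in the same way on $(k,b]$. All these draws are fresh and independent. Let $\omega_{a,j}$ and $\omega'_{b,j}$ be the unit mass on the empty word.

Let $L_k$ be the matrix with columns $\sum_y\omega_{k,j}(y)\alpha_k(y)$, and let $R_l$ have columns $\sum_w\omega'_{l,j}(w)\beta_l(w)$. The \emph{pieces of $I$} on a nonempty subinterval $(k,l]$ are the $m^2$ functions
\begin{equation}\label{eq:piece}
\psi(y)=\sum_{y_0,w}\omega_{k,j}(y_0)\,\omega'_{l,j'}(w)\,F_I(y_0\,y\,w)=[R_l^\top K(y)L_k]_{j'j}.
\end{equation}
The middle expression uses at most $s^2$ values of $F_I$ and no hidden quantities.

Finally, for $J\subseteq I$, let $\D_d(J)$ be the set of products formed as follows. Mark at most $d$ positions of $J$. Take the indicator of a symbol at each marked position, and a piece of $I$ on each maximal nonempty run of unmarked positions. Multiply these factors. On an empty interval, $\D_d=\{1\}$. For $d\leq3$, each product has at most seven factors and $|\D_d(J)|\lesssim1$.

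\subsection{Basic Properties}

The following theorem is the structural result of the paper. Its products are made from one observable function, yet they nearly span every entry of the hidden operator.

\begin{theorem}[Observable Representation]\label{thm:rep}
Assume Conditions~\ref{cond:rho} and~\ref{cond:sigma}, and \eqref{eq:Q}. With high probability, every entry of $K_I$ belongs to $\spn{\D_3(I)}_{\theta^{-35},\,\theta}$.
\end{theorem}

Randomness enters its proof through two lemmas. The first concerns only the contexts, and holds for every fixed model satisfying Condition~\ref{cond:rho}. Put $\zeta=\theta^{18}$.

\begin{lemma}[Cutting]\label{lem:cut}
With high probability over the contexts, every piece $\psi$ on $J$ satisfies $|\psi|\lesssim P_J$ pointwise. Moreover, for all $d\leq3$ and $a\leq k\leq v\leq l\leq b$,
\[
\D_d(k,l]\ \subseteq\ \spn{\D_d(k,v]\otimes*}_{1,\zeta}\ \cap\ \spn{*\otimes\D_d(v,l]}_{1,\zeta}.
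\]
\end{lemma}

The second concerns only the model. Let $G$ and $G'$ be functions on $[n]^I$. We say that $G'$ is \emph{$\lambda$-tangent} to $G$ if, across every cut $a<k<b$, there are matrices $X$ and $Y$ with
\[
\|G'-GX-YG\|_1\lesssim\lambda ,
\]
where the rows of $X$ and the columns of $Y$ have $\ell_1$ norm $\lesssim\lambda^{-2}$.

\begin{lemma}[Tangency]\label{lem:tangent}
Let $G_1,\ldots,G_r$, with $r\leq m$, satisfy $\|G_h\|_1\leq1$ and have rank at most $m$ across every cut. Suppose each $\xi_h$ has density at most $1/\sigma$, conditionally on these functions and on the other coordinates of $\xi$. Fix $\lambda\in(0,1)$. With high probability, every $G_h$ is $\lambda$-tangent to $\sum_i\xi_iG_i$.
\end{lemma}

The last property keeps errors from accumulating. Let $D_u$ be the matrix-valued function $x\mapsto\diag([O_u]_{x,\cdot})$ of the symbol at position $u$.

\begin{lemma}[Error Squaring]\label{lem:square}
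Let $J=(k,l]$ have length at least two. For each proper subinterval $J'$, suppose $\|\wh K_{J'}-K_{J'}\|_1\leq e$, with $\wh K_{J'}=K_{J'}$ when $J'$ is empty. Then
\begin{equation}\label{eq:square}
\wt K_J=\sum_{u=k+1}^{l-1}\wh K_{(u+1,l]}\,D_{u+1}T_uD_u\,\wh K_{(k,u-1]}\ -\sum_{u=k+2}^{l-1}\wh K_{(u,l]}\,D_u\,\wh K_{(k,u-1]}
\end{equation}
satisfies $\|\wt K_J-K_J\|_1\leq2te^2$.
\end{lemma}

\subsection{Proofs}

Lemma~\ref{lem:tangent} is proved in Appendix~\ref{app:tangent}.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Define
\[
\Sigma_k=\sum_{y:\,P(y)>0}\frac{\alpha_k(y)\alpha_k(y)^\top}{P(y)},\qquad |p|_k^2=p^\top(\Sigma_k+\zeta^2\mathrm{Id})^{-1}p .
\]
We use the following identity, valid for every matrix $X$:
\begin{equation}\label{eq:var}
p^\top(XX^\top+\zeta^2\mathrm{Id})^{-1}p=\min\{\|c\|_2^2+\|f\|_2^2:\ p=Xc+\zeta f\}.
\end{equation}

\emph{The contexts capture $\Sigma_k$.} Fix $a<k<b$. By \eqref{eq:Q}, all the ratios $Q(y_i)/P(y_i)$ lie in $[1/2,2]$, except with probability at most $2s\theta^{127}\lesssim\theta^{37}$. Let $\wt\Sigma$ and $\wh\Sigma$ be the empirical second moment matrices of $\alpha_k(y_i)/P(y_i)$ and of $\alpha_k(y_i)/Q(y_i)$, respectively. They are then within a factor of four of each other in the semidefinite order. Since $\|\alpha_k(y)\|_1\leq P(y)$, we have $\E\|\wt\Sigma-\Sigma_k\|_F\lesssim s^{-1/2}\leq\theta^{45}$. So we may assume $\|\wt\Sigma-\Sigma_k\|_F\leq\zeta^2/2$.

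Given the $y_i$, the matrix $L_k$ is distributed as $\wh\Sigma^{1/2}\wt\Gamma$, where $\wt\Gamma$ is standard Gaussian with $m$ columns and at most $m$ rows. With high probability $\|\wt\Gamma\|_F\lesssim1$. Also, each row is at distance $\gtrsim1$ from the span of the others, because that distance stochastically dominates $|N(0,1)|$. Hence the least singular value of $\wt\Gamma$ is $\gtrsim1$.

It follows that $L_kL_k^\top+\zeta^2\mathrm{Id}$ and $\Sigma_k+\zeta^2\mathrm{Id}$ are within a factor $Z^{O(1)}$ of each other. By \eqref{eq:var}:
\begin{enumerate}
\item[(i)] every column $p$ of $L_k$ has $|p|_k\lesssim1$ and $\|p\|_2\lesssim1$;
\item[(ii)] every vector $p$ equals $L_kc+\zeta f$ with $\|c\|_2+\|f\|_2\lesssim|p|_k$.
\end{enumerate}
Statement (i) also holds at $k=a$, where each column is $\alpha_a$ and $\Sigma_a=\alpha_a\alpha_a^\top$.

\emph{The norms are preserved by the dynamics.} Let $a\leq k<v<b$. By \eqref{eq:var}, any $p$ can be written as $\sum_{y_0}g(y_0)\alpha_k(y_0)+\zeta f$ with $\E_Pg^2+\|f\|_2^2=|p|_k^2$. For any signs $\chi_y$, indexed by the words $y$ on $(k,v]$,
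\[
\sum_y\chi_yA'(y)p=\sum_{y_0,y}g(y_0)\chi_y\,\alpha_v(y_0y)+\zeta\sum_y\chi_yA'(y)f .
\]
The function $g(y_0)\chi_y$ has the same second moment as $g$, and $\|\sum_y\chi_yA'(y)f\|_1\leq\|f\|_1$. Therefore $|\sum_y\chi_yA'(y)p|_v\leq\sqrt m\,|p|_k$. Choosing the signs separately for each coordinate in a basis orthonormal for $|\cdot|_v$ gives
\[
\sum_y|A'(y)p|_v\leq m^{3/2}|p|_k .
\]
Combining this with (i) at $k$ and (ii) at $v$, we obtain
\begin{equation}\label{eq:closeL}
A'(y)L_k=L_vC(y)+E(y),\qquad\|C\|_1\lesssim1,\quad\|E\|_1\lesssim\zeta .
\end{equation}

The same argument applies to the right contexts. There $\|\beta_l(w)\|_\infty\leq P(w)/\rho$ and $\beta_v(y'w)=A(y')^\top\beta_l(w)$, and every signed sum of the $A(y')^\top$ is a contraction in $\ell_\infty$. So the columns of $R_l$ have norm $\lesssim1$, and for $a<v<l\leq b$,
\begin{equation}\label{eq:closeR}
A(y')^\top R_l=R_vC'(y')+E'(y'),\qquad\|C'\|_1\lesssim1,\quad\|E'\|_1\lesssim\zeta .
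\end{equation}

\emph{Cutting.} The bound $|\psi|\lesssim P_J$ now follows from \eqref{eq:piece}. In particular, every factor of a product has $L_1$ norm $\lesssim1$. If the cut $v$ does not fall strictly inside a factor, the claimed inclusions hold with no error. Otherwise it splits a piece on some $(k',l']$. By \eqref{eq:split}, \eqref{eq:closeL} and \eqref{eq:closeR}, the function $R_{l'}^\top K(yy')L_{k'}$ is within $L_1$ distance $\lesssim\zeta$ of both
\[
C'(y')^\top\big(R_v^\top K(y)L_{k'}\big)\qquad\text{and}\qquad\big(R_{l'}^\top K(y')L_v\big)\,C(y).
\]
The entries of the bracketed matrices are pieces. Multiplying by the remaining factors gives the two inclusions.
\end{proof}

The proof of Theorem~\ref{thm:rep} needs two deterministic lemmas. The first combines a constraint on columns with a constraint on rows.

\begin{lemma}\label{lem:meet}
If $|\cL|\lesssim1$ and $\Delta\in\spn{\cL\otimes*}_{B,e}\cap\spn{*\otimes\cR}_{B,e}$ with $e>0$, then $\Delta\in\spn{\cL\otimes\cR}_{B^2/e,\,e}$.
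\end{lemma}

\begin{proof}
Let $\Phi$ be the matrix whose columns are the members of $\cL$, and let $\kappa=e/B$. In the direct sum of the two $\ell_1$ spaces, take a projection of norm at most $|\cL|$ onto the subspace $\{(\Phi c,\kappa c)\}$. Write the image of $(g,0)$ as $(\Phi Wg,\kappa Wg)$. Then $W$ is linear, and for all $g$ and $c$,
\begin{equation}\label{eq:proj}
\|g-\Phi Wg\|_1+\kappa\|Wg\|_1\leq(|\cL|+1)\big(\|g-\Phi c\|_1+\kappa\|c\|_1\big).
\end{equation}
By assumption, $\Delta$ is within $\lesssim e$ of some $\Phi C$ with $\|C\|_1\lesssim B$. It is also within $\lesssim e$ of some $\Delta'=\sum_{\psi\in\cR}g_\psi\otimes\psi$ with $\sum_\psi\|g_\psi\|_1\lesssim B$.

Apply \eqref{eq:proj} to each column of $\Delta'$, taking $c$ to be the corresponding column of $C$, and sum. This gives $\|\Delta'-\Phi W\Delta'\|_1\lesssim e+\kappa B=2e$. Now $\Phi W\Delta'=\sum_\psi(\Phi Wg_\psi)\otimes\psi$ is a combination of members of $\cL\otimes\cR$. By \eqref{eq:proj} with $c=0$, its coefficients have total size $\sum_\psi\|Wg_\psi\|_1\lesssim B/\kappa=B^2/e$.
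\end{proof}

\begin{lemma}\label{lem:step}
Assume the conclusion of Lemma~\ref{lem:cut}. Let $d\leq1$, $B\geq1$, $\lambda<1$ and $B\zeta\leq\lambda^3$. Suppose that $G\in\spn{\D_d(I)}_{B,\lambda^3}$, and that $G'$ is $\lambda$-tangent to $G$ with $\|G'\|_1\leq1$. Then
\[
G'\in\spn{\D_{2d+1}(I)}_{B^2\lambda^{-5},\,\lambda}.
\]
\end{lemma}

\begin{proof}
Put $B_1=B\lambda^{-2}$. At each cut $a<k<b$, Lemma~\ref{lem:cut} gives
\[
G\in\spn{\D_d(a,k]\otimes*}_{B,\lambda^3}\cap\spn{*\otimes\D_d(k,b]}_{B,\lambda^3}.
\]
Substitute the first representation into $GX$ and the second into $YG$. Coefficients and errors grow by a factor $\lesssim\lambda^{-2}$. Hence $G'=\ell_k+r_k+E_k$, where
\[
\ell_k\in\spn{\D_d(a,k]\otimes*}_{B_1,0},\qquad r_k\in\spn{*\otimes\D_d(k,b]}_{B_1,0},\qquad\|E_k\|_1\lesssim\lambda .
\]
Such a decomposition also exists at the two ends: take $(\ell_a,r_a)=(G',0)$ and $(\ell_b,r_b)=(0,G')$. Therefore $G'=\sum_{k=a+1}^b\Delta_k$, where
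\[
\Delta_k=\ell_{k-1}-\ell_k=r_k-r_{k-1}+E_k-E_{k-1}.
\]

Let $\cL$ consist of the members of $\D_d(a,k-1]$ multiplied by a symbol indicator at position $k$, and let $\cR=\D_d(k,b]$. Cut the products in $\ell_k$ at $k-1$, using Lemma~\ref{lem:cut}. Since $B_1\zeta\leq\lambda$, the first expression for $\Delta_k$ gives $\Delta_k\in\spn{\cL\otimes*}_{B_1,\lambda}$. Likewise, cut the products in $r_{k-1}$ at $k$. The second expression gives $\Delta_k\in\spn{*\otimes\cR}_{B_1,\lambda}$.

By Lemma~\ref{lem:meet}, $\Delta_k\in\spn{\cL\otimes\cR}_{B_1^2/\lambda,\,\lambda}$. Since $\cL\otimes\cR\subseteq\D_{2d+1}(I)$, summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Let $G_{h'h}=\pi_a(h)[K_I]_{h'h}$ and $G_{h'}=\sum_h\xi_a^-(h)G_{h'h}$, so that $F_I=\sum_{h'}\xi_{b+1}^+(h')G_{h'}$. All these functions have $L_1$ norm at most one. By \eqref{eq:split}, they have rank at most $m$ across every cut. Condition~\ref{cond:sigma} and Lemma~\ref{lem:tangent} show that, with high probability, for all $h$ and $h'$,
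\begin{equation}\label{eq:good}
G_{h'}\text{ is $\theta^3$-tangent to }F_I,\qquad G_{h'h}\text{ is $\theta$-tangent to }G_{h'}.
\end{equation}

Assume \eqref{eq:good} and the conclusion of Lemma~\ref{lem:cut}. The function $F_I$ is itself a piece, so it belongs to $\D_0(I)$. Lemma~\ref{lem:step} with $(d,B,\lambda)=(0,1,\theta^3)$ gives $G_{h'}\in\spn{\D_1(I)}_{\theta^{-15},\theta^3}$. Applying it again with $(d,B,\lambda)=(1,\theta^{-15},\theta)$ gives $G_{h'h}\in\spn{\D_3(I)}_{\theta^{-35},\theta}$. Finally, divide by $\pi_a(h)\geq\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Write $\wh K=K+E$ and expand \eqref{eq:square}. Each term without a factor $E$ equals $K_J$. The first sum has one more such term than the second, so together they contribute $K_J$.

Consider the terms in which only the later interval contributes an $E$. Since $T_uD_uK_{(k,u-1]}=K_{(k,u]}$, those of the first sum add up to
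\[
\sum_{u=k+2}^{l}E_{(u,l]}D_uK_{(k,u-1]}.
\]
The term $u=l$ vanishes, and the others cancel against the second sum. Similarly, since $K_{(u+1,l]}D_{u+1}T_u=K_{(u,l]}$, the terms of the first sum in which only the earlier interval contributes an $E$ add up to
\[
\sum_{u=k+1}^{l-1}K_{(u,l]}D_uE_{(k,u-1]}.
\]
The term $u=k+1$ vanishes, and the others cancel.

At most $2t$ terms remain, each with two factors $E$. The middle factor of each is nonnegative, and its sum over symbols is $T_u$ or the identity. So each has $L_1$ norm at most $e^2$.
\end{proof}

\section{Learning Smoothed Hidden Markov Models}

\subsection{Algorithm}

The coefficients in Theorem~\ref{thm:rep} and Lemma~\ref{lem:square} depend on hidden quantities. The learner needs only their existence, because it finds its own coefficients by regression. We use the following routine, analyzed in Appendix~\ref{app:fit}. It matters that the error does not depend on the coefficient bound $B$.

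\begin{lemma}\label{lem:fit}
Let $\cN=\{\phi_1,\ldots,\phi_N\}$ be functions that we can evaluate. Let $\mu$ be a distribution that we can evaluate and sample, with $|\phi_i|\leq\Lambda\mu$. Let $g$ be a function such that, for any $\pm1$-valued $\chi$ that we can evaluate, we can draw unbiased estimates of $\sum_y\chi(y)g(y)$ of absolute value at most $\Lambda$. Suppose that $\|g-\sum_ic_i^*\phi_i\|_1\leq e$ for some $\|c^*\|_1\leq B$.

Given $B$ and $\gamma$, a procedure $\textsc{Fit}(g,\cN)$ returns a linear combination $\wh g$ of the $\phi_i$ such that, with high probability,
\[
\|\wh g-g\|_1\leq12N(e+\gamma).
\]
It uses a number of operations, evaluations and draws that is polynomial in $N$, $\Lambda$, $B$, $1/\gamma$ and $Z$.
\end{lemma}

Every call uses $B=\theta^{-4481}$ and $\gamma=\theta^{128}$. For a function $g$ on $[n]^J$, let $\clip_J g$ be its pointwise truncation to $[-Q_J/\theta,\,Q_J/\theta]$. On an empty interval, $Q=1$. The algorithm is in Figure~\ref{fig:alg}.

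\begin{figure}[ht]
\framebox[\textwidth]{\begin{minipage}{0.93\textwidth}
\vskip 0.1in
\underline{Algorithm \textsc{LearnSmoothedHMM}}\\[2pt]
For each nonempty interval $I=(a,b]\subseteq(0,t]$, in order of increasing length:
\begin{enumerate}
\item For each nonempty $J\subseteq I$, let $\cN_I(J)$ be the set of products of at most $1150$ factors whose intervals partition $J$. A factor is either a symbol indicator or a stored piece of a proper subinterval of $I$.
\item Using fresh sequences, compute $\wh P_I=\textsc{Fit}(P_I,\cN_I(I))$ and $\wh F_I=\textsc{Fit}(F_I,\cN_I(I))$.
\item Set $Q_I(yx)=Q_{(a,b-1]}(y)\,q(x\mid y)$. Here $q(\cdot\mid y)$ is proportional to the positive part of $\wh P_I(y\,\cdot)$, or is uniform if that part is zero.
\item Draw the contexts of $I$ as in Section~\ref{sec:def}. For each piece $\psi$ of $I$, on an interval $J$, define $\wt\psi$ by \eqref{eq:piece} with $\wh F_I$ in place of $F_I$. Store
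\[
\wh\psi=\clip_J\,\textsc{Fit}\big(\clip_J\wt\psi,\ \cN_I(J)\big).
\]
\end{enumerate}
Return $\wh\Pr=Q_{(0,t]}$.
\vskip 0.1in
\end{minipage}}
\caption{The learning algorithm.}
\label{fig:alg}
\end{figure}

The regression in Step 4 controls the cost of evaluation. The function $\wt\psi$ calls $\wh F_I$ on up to $s^2$ different words, and nesting such calls across all lengths would take exponential time. The stored function $\wh\psi$ calls earlier pieces only on subwords of its own argument.

\subsection{Main Results}

\subsubsection{Joint Probability Accuracy}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following is true. Under Conditions~\ref{cond:rho} and~\ref{cond:sigma}, \textsc{LearnSmoothedHMM} uses at most
\[
\left(\frac{2mnt}{\sigma\rho\epsilon\eta}\right)^{C}
\]
sequences and operations. It returns a probability distribution $\wh\Pr$ that can be evaluated, sampled and used for next-symbol prediction within the same time bound. With probability at least $1-\eta$ over the draw of the model, the data and the algorithm's own randomness,
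\[
\sum_{x_1,\ldots,x_t}\big|\Pr[x_1,\ldots,x_t]-\wh\Pr[x_1,\ldots,x_t]\big|\leq\epsilon .
\]
In particular, this holds in Examples~\ref{ex:smooth} and~\ref{ex:side}, for every $n\geq2$ and all transition matrices obeying Condition~\ref{cond:rho}.
\end{theorem}

Some smoothing is needed unless parity with noise is easy. A noisy parity is produced by an HMM whose state holds the current uniform input bit and the running parity \citep{MR06}, and this HMM satisfies Condition~\ref{cond:rho} with $\rho=1/4$. Moreover, in Example~\ref{ex:smooth}, a sample of $N$ perturbed sequences can be coupled to an unperturbed sample except with probability $Nt\sigma$. So a running time polynomial in $\log(1/\sigma)$ would also learn noisy parities.

\subsubsection{Conditional Probability Accuracy}

For stationary models, short training sequences give predictions that are accurate at all times. Unlike the corresponding result of \citet{HKZ12}, this needs neither a rank condition nor a lower bound on the entries of the observation operators. It uses the side bits in their place, during training only.

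\begin{theorem}\label{thm:cond}
Consider a time-invariant HMM started from a stationary distribution with entries at least $\rho$, with side bits as in Example~\ref{ex:side}. From sequences of length $O(\epsilon^{-1}\log(2m))$, in time polynomial in $m,n,1/\sigma,1/\rho,1/\epsilon$ and $1/\eta$, one can compute a predictor $\wh p$ with the following property. With probability at least $1-\eta$, for every $u\geq1$,
\[
\E\left[\ln\frac{\Pr[x_u\mid x_1,\ldots,x_{u-1}]}{\wh p(x_u\mid x_1,\ldots,x_{u-1})}\right]\leq\epsilon .
\]
\end{theorem}

\subsubsection{Scope of the Results}

The constant $C$ given by the proof is very large, so the algorithm is not practical as it stands. We also leave two questions open. One is whether the dependence on $\rho$ can be removed. The other is whether, without side bits, a single perturbation shared by all times is enough. In that case the probes are not independent of the operators between them, and Condition~\ref{cond:sigma} fails.

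\section{Proofs}

\subsection{Running Time}

There are at most $t^4m^2$ stored pieces. Hence
\[
|\cN_I(J)|\leq(t^4m^2+tn+1)^{1150}\lesssim1 ,
\]
and this bound does not depend on $\theta$.

A stored piece on $J'$ is bounded in absolute value by $Q_{J'}/\theta$, and a symbol indicator is itself a distribution. So each member of $\cN_I(J)$ is bounded by $\theta^{-1150}$ times a product of distributions that we can evaluate and sample. In Lemma~\ref{lem:fit}, let $\mu$ be the average of these products, and let $\Lambda=|\cN_I(J)|\,\theta^{-1150}$.

The unbiased estimates are $\chi(x_I)$ for $P_I$, and $z_a^-z_{b+1}^+\chi(x_I)$ for $F_I$. For $g=\clip_J\wt\psi$ we use $\chi(y)g(y)/Q_J(y)$ with $y\sim Q_J$.

It remains to bound the cost of evaluation. Each of the functions $\wh\psi$, $\wh P_I$, $\wh F_I$ and $Q_I$ is computed in $Z^{O(1)}$ operations from functions of these four kinds that were defined earlier. Those are called on subwords of the argument, except that Step 3 also varies the last symbol. Starting from a word $y$, the only arguments that ever arise are subwords of $y$ with an arbitrary last symbol. There are at most $nt^2$ of them, so a table of all the needed values is filled in $Z^{O(1)}$ operations. Sampling from $Q_I$ proceeds one symbol at a time.

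All the parameters are fixed powers of $Z$, and there are $Z^{O(1)}$ calls to \textsc{Fit}. This proves the complexity claims of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

We invoke at most $Z^{10}$ statements that hold with high probability, so the total failure probability is at most $1/Z\leq\eta$. First assume \eqref{eq:good} for every interval. This event depends only on the true model. We may therefore fix the model, and the later dependence of the algorithm on the probes causes no difficulty.

We prove the following for every nonempty $I$, by induction on its length:
\begin{enumerate}
\item[(a)] $\|\wh P_I-P_I\|_1\leq\theta^{127}/(2t)$ and $\|Q_I-P_I\|_1\leq\theta^{127}$;
\item[(b)] the contexts of $I$ satisfy the conclusion of Lemma~\ref{lem:cut};
\item[(c)] every piece $\psi$ of $I$ has $\|\wh\psi-\psi\|_1\leq\theta^{36}$.
\end{enumerate}
Statements (a) and (c) have no hidden factors, and those in (b) are fixed by Lemma~\ref{lem:cut}. So hidden factors do not accumulate along the induction. Assume (a)--(c) for the proper subintervals of $I$.

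\paragraph{The candidates contain accurate operators.}
Let $J$ be a nonempty proper subinterval. By \eqref{eq:good} and (b), the conclusion of Theorem~\ref{thm:rep} holds for $J$. Replace each piece in that representation by its stored version. By (c), each product changes by $\lesssim\theta^{36}$ in $L_1$. So every entry of $K_J$ is within $\lesssim\theta$ of a combination of products of at most seven stored pieces and symbol indicators. The coefficients have total size $\lesssim\theta^{-35}$.

Now apply Lemma~\ref{lem:square} simultaneously to all $J\subseteq I$ of length at least two, including $I$ itself. On an interval of length one, use the exact expansion of $K_J$ in symbol indicators. Repeat with the new approximations, for seven rounds in all. Up to factors $Z^{O(1)}$, a round squares both the error and the coefficient bound. It takes the number of factors from $d$ to $2d+2$. Starting from $7$, this number ends at $9\cdot2^7-2=1150$. Hence, for every nonempty $J\subseteq I$,
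\begin{equation}\label{eq:cand}
\text{every entry of $K_J$ belongs to }\spn{\cN_I(J)}_{\theta^{-4480},\,\theta^{128}} .
\end{equation}

\paragraph{Proof of (a).}
The functions $P_I$ and $F_I$ are combinations of the entries of $K_I$ with coefficients in $[0,1]$. By \eqref{eq:cand} and Lemma~\ref{lem:fit}, both are estimated to error $\lesssim\theta^{128}$. For large $C_0$, both errors are at most $\theta^{127}/(2t)$.

Taking the positive part of $\wh P_I$ does not increase its error. For nonnegative vectors $p$ and $\wh p$, and a probability vector $q$ with $\wh p=\|\wh p\|_1q$, we have $\big\|p-\|p\|_1q\big\|_1\leq2\|p-\wh p\|_1$. Apply this to $p=P_I(y\,\cdot)$ and sum over $y$. The result is
\[
\|Q_I-P_I\|_1\leq\|Q_{(a,b-1]}-P_{(a,b-1]}\|_1+2\|\wh P_I-P_I\|_1 .
\]
Unrolling this inequality over the prefixes of $I$ gives $\|Q_I-P_I\|_1\leq\theta^{127}$.

\paragraph{Proof of (b).}
The induction hypothesis gives \eqref{eq:Q}, and the contexts are drawn afresh. So Lemma~\ref{lem:cut} applies. As in its proof, we may also assume that $Q\geq P/2$ at every sampled context word.

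\paragraph{Proof of (c).}
Let $\psi$ be a piece on $J=(k,l]$, and put $e(y_0,w)=\sum_y|(\wh F_I-F_I)(y_0yw)|$. Suppose first that $a<k$ and $l<b$. Write $y_i,\Gamma$ for the draws defining the left contexts, and $w_{i'},\Gamma'$ for those defining the right contexts. Then
\[
\|\wt\psi-\psi\|_1\leq\frac4s\sum_{i,i'=1}^s|\Gamma_{ij}|\,|\Gamma'_{i'j'}|\,\frac{e(y_i,w_{i'})}{P(y_i)P(w_{i'})}.
\]
The draws are independent of each other and of $\wh F_I$. So the right side has expectation at most $4s\|\wh F_I-F_I\|_1\lesssim\theta^{37}$. If $k=a$ or $l=b$, the corresponding sum is absent and the same bound holds. By Markov's inequality, $\|\wt\psi-\psi\|_1\lesssim\theta^{37}$ with high probability.

By (b), $|\psi|\leq P_J/\theta$. Clipping is a pointwise contraction, so for every $g$,
\[
\|\clip_Jg-\psi\|_1\leq\|g-\psi\|_1+\theta^{-1}\|P_J-Q_J\|_1\leq\|g-\psi\|_1+\theta^{126}.
\]
By \eqref{eq:piece}, $\psi$ is a combination of the entries of $K_J$. The coefficients have size $\lesssim1$, by the bounds on $L_k$ and $R_l$ in the proof of Lemma~\ref{lem:cut}. Thus \eqref{eq:cand} shows that $\clip_J\wt\psi\in\spn{\cN_I(J)}_{\theta^{-4480},\,\theta^{37}}$. Lemma~\ref{lem:fit} and one more clipping give $\|\wh\psi-\psi\|_1\lesssim\theta^{37}$. For large $C_0$ this is at most $\theta^{36}$.

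\medskip
This completes the induction. Statement (a) for $I=(0,t]$ bounds the $L_1$ error by $\theta^{127}\leq\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:cond}}

We use the short memory argument of \citet{SKLV18}. Let $H_j$ be the entropy of $x_{j+1}$ given $x_1,\ldots,x_j$. By stationarity, $H_j$ decreases to a limit $H_\infty$. In the two-sided stationary process, $\sum_{j=0}^{\ell}(H_j-H_\infty)$ is the mutual information between $x_1,\ldots,x_{\ell+1}$ and the infinite past. The two are independent given $h_1$, so this sum is at most $\ln m$. For $\ell=\lceil3\epsilon^{-1}\ln(2m)\rceil$, it follows that $H_\ell-H_\infty\leq\epsilon/3$.

Apply Theorem~\ref{thm:main} with length $\ell+1$ and accuracy $\epsilon'=\epsilon^2/(36n)$. At time $u$, let $y$ consist of the last $\min(u-1,\ell)$ symbols. Let $p$ and $q$ be the true and learned distributions of the symbol that follows the initial word $y$. All marginals of $\wh\Pr$ have error at most $\epsilon'$, so stationarity gives $\E\|p-q\|_1\leq2\epsilon'$.

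Put $\nu=\epsilon/6$ and predict with $\wh p=(1-\nu)q+\nu/n$. Comparing first with $(1-\nu)p+\nu/n$ gives
\[
KL(p\,\|\,\wh p)\leq-\ln(1-\nu)+\frac n\nu\|p-q\|_1 .
\]
The expectation of the right side is at most $2\epsilon/3$. Conditioning on $y$ in place of the whole history adds at most $H_\ell-H_\infty\leq\epsilon/3$. \qed

\appendix

\section{Sample Complexity of Regression}\label{app:fit}

We use the following result of \citet{AK08}. Suppose that a compact set $S$ spans $\R^r$ and that linear functions can be maximized over $S$. Then polynomially many operations and maximizations find $r$ members of $S$ such that every member of $S$ is a combination of them with coefficients in $[-2,2]$.

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Write $\phi=(\phi_1,\ldots,\phi_N)$. For $q\in\R^N$, let $\chi_q(y)=\sign(q^\top\phi(y))$, with $\sign0=1$. Draw $y_1,\ldots,y_M$ from $\mu$, and put
\[
v(q)=\frac1M\sum_{j=1}^M\chi_q(y_j)\frac{\phi(y_j)}{\mu(y_j)} .
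\]
The functions $\chi_q$ have VC dimension at most $N$, and the entries of $\phi/\mu$ are bounded by $\Lambda$. So a polynomial $M$ ensures, with high probability,
\begin{equation}\label{eq:vc}
\Big\|v(q)-\sum_y\chi_q(y)\phi(y)\Big\|_\infty\leq\gamma/B\qquad\text{for all }q .
\end{equation}

The set $S=\{v(q):q\in\R^N\}$ is finite, and it spans the same space as the vectors $\phi(y_j)$. The linear function given by $q$ is maximized over $S$ at $v(q)$. We can therefore find $q_1,\ldots,q_r$, with $r\leq N$, such that every $v(q)$ is a combination of the $v(q_i)$ with coefficients in $[-2,2]$.

Using fresh draws, compute numbers $b_i$ that are within $\gamma$ of $\sum_y\chi_{q_i}(y)g(y)$. Minimize the convex function $\max_i|c^\top v(q_i)-b_i|$ over $\|c\|_1\leq B$ to within $\gamma$, for instance by the subgradient method. Return $\wh g=c^\top\phi$.

By \eqref{eq:vc}, the objective at $c^*$ is at most $e+2\gamma$. Hence $\delta=c-c^*$ satisfies $|\delta^\top v(q_i)|\leq2e+5\gamma$ for all $i$. Since $\|\delta\|_1\leq2B$, another use of \eqref{eq:vc} gives
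\[
\|\delta^\top\phi\|_1=\sum_y\chi_\delta(y)\,\delta^\top\phi(y)\leq\delta^\top v(\delta)+2\gamma\leq2N(2e+5\gamma)+2\gamma .
\]
Adding the error $e$ of $c^*$ proves the lemma.
\end{proof}

\section{Random Perturbation of Low-Rank Matrices}\label{app:tangent}

We use a standard consequence of the Daleckii--Krein formula \citep[Section~V.3]{Bhatia97}. Let $f$ be smooth and let $S$ and $S_1$ be symmetric. Express $S_1$ in an orthonormal eigenbasis of $S$, with eigenvalues $\mu_i$. Then
\begin{equation}\label{eq:dk}
\frac{d^2}{dx^2}\operatorname{tr}f(S+xS_1)\Big|_{x=0}=\sum_{i,j}\frac{f'(\mu_i)-f'(\mu_j)}{\mu_i-\mu_j}\,[S_1]_{ij}^2 ,
\end{equation}
where the quotient is $f''(\mu_i)$ when $\mu_i=\mu_j$.

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Fix a cut and an index $h$. Condition on the functions $G_i$ and on all coordinates of $\xi$ except $\xi_h$. Write $G=\sum_i\xi_iG_i$.

\emph{Reduction to small matrices.} The columns of all the $G_i$ span a space of dimension at most $m^2$. Auerbach's lemma gives a matrix $U$ whose columns form a basis of this space and have unit $\ell_1$ norm. It also gives a matrix $U'$ with entries in $[-1,1]$ and $U'U=\mathrm{Id}$. Choose $V$ and $V'$ in the same way for the rows. Then $G_i=UM_iV^\top$, where $M_i=U'G_iV'^\top$ has at most $m^4$ entries, all in $[-1,1]$. Put $M=\sum_i\xi_iM_i$.

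Let $M^\sharp$ be the pseudo-inverse of the part of $M$ with singular values above $\lambda^2$. The matrices $\Pi_1=MM^\sharp$ and $\Pi_2=M^\sharp M$ are orthogonal projections, and
\[
M_h=MX_0+Y_0M+E_0,
\]
where
\[
X_0=M^\sharp M_h,\qquad Y_0=(\mathrm{Id}-\Pi_1)M_hM^\sharp,\qquad E_0=(\mathrm{Id}-\Pi_1)M_h(\mathrm{Id}-\Pi_2).
\]
Thus $G_h=GX+YG+UE_0V^\top$, with $X=V'^\top X_0V^\top$ and $Y=UY_0U'$. Since $\|M^\sharp\|_2\leq\lambda^{-2}$, the rows of $X$ and the columns of $Y$ have $\ell_1$ norm $\lesssim\lambda^{-2}$. Also, $\|UE_0V^\top\|_1\leq m^2\|E_0\|_F$. It remains to bound $E_0$.

\emph{Averaging.} Define
\[
S=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad S_1=\begin{pmatrix}0&M_h\\M_h^\top&0\end{pmatrix},\qquad f(x)=\sqrt{x^2+\lambda^4},
\]
and let $\Psi(\xi_h)=\operatorname{tr}f(S)$. The function $f$ is convex, so all the quotients in \eqref{eq:dk} are nonnegative. When both eigenvalues lie in $[-\lambda^2,\lambda^2]$, the quotient is at least $2^{-3/2}\lambda^{-2}$.

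The spectral subspace of $S$ for this interval is the direct sum of the ranges of $\mathrm{Id}-\Pi_1$ and $\mathrm{Id}-\Pi_2$. The compression of $S_1$ to that subspace has squared Frobenius norm $2\|E_0\|_F^2$. Therefore
\[
\|E_0\|_F^2\leq2\lambda^2\,\Psi''(\xi_h).
\]
On the other hand, $|f'|\leq1$. So $|\Psi'|=|\operatorname{tr}(f'(S)S_1)|$ is at most the nuclear norm of $S_1$, which is at most $2m^4$. Hence $\int_\R\Psi''\leq4m^4$, and the bound on the density of $\xi_h$ gives
\[
\E\|E_0\|_F^2\leq\frac{8m^4\lambda^2}{\sigma}.
\]
Markov's inequality and a union bound over the cuts and the indices $h$ complete the proof.
\end{proof}

\end{document}
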